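# The Volatility Level in Dynamic Spatiotemporal ARCH Models: Minimax Exponents for Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coefficients of the dynamic spatiotemporal ARCH model of Otto, Doğan and Taşpınar can be estimated at rate $n^{-1/2}$ from $n$ regions and a fixed number $T$ of periods. The level of the log-volatility depends on one further parameter, $\mathbb E\log\varepsilon^2$, which is differenced out with the fixed effects. We determine its minimax rate, up to logarithmic factors, for every fixed $T\ge3$. The innovations are i.i.d., with an unknown bounded density and a bounded moment of order above two, and the initial vector is treated as given. The lower bounds hold even when the coefficients are known. The upper bounds require a first-stage fit with root-$n$ accuracy.

With a bounded fourth moment, and regional effects that are either unrestricted or subject to a polynomial moment bound, the exponents are $1/3$ for $T=3$ and $2/5$ for $T=4$. Root-$n$ estimation is then possible if and only if $T\ge5$ under the moment bound on the effects, and if and only if $T\ge6$ without it. For the kurtosis of the innovations, given a bounded eighth moment, the thresholds are nine and ten periods. A bound on the $g$th moment of the regional scales changes the exponent exactly as $g$ additional periods would.

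## 1 Introduction

In a logarithmic ARCH model, taking logarithms of the squared outcomes gives a linear equation with disturbances $\log\varepsilon^2$. Otto, Doğan and Taşpınar (2022), henceforth ODT, use this device in a panel with spatial, temporal and spatiotemporal lags and two-way fixed effects. Building on Lee and Yu (2014), they obtain a GMM estimator of the coefficients that is root-$n$ consistent even for fixed $T$. They then use the fitted volatilities to measure market risk. This step needs $\mu_\varepsilon=\mathbb E\log\varepsilon^2$, which their transformation removes and their theorems do not cover.

In this paper, we ask how far the fixed-$T$ theory extends to $\mu_\varepsilon$, or equivalently to the average log-volatility across regions. The obstacle is that one large shock in a calm region looks like $T-1$ small shocks in a volatile region. If the innovation density is positive at zero, such runs of small shocks have polynomial probability. They can therefore hide the outliers on which the normalization $\mathbb E\varepsilon^2=1$ depends. We turn this observation into lower bounds for all estimators, and we construct estimators that attain the bounds up to logarithmic factors. For polynomially bounded and for unrestricted effects, we find exactly when the rate $n^{-1/2}$ is attainable.

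In the literature on log-ARCH models, the closest result is due to Sucarrat, Grønneberg and Escribano (2016). They estimate $\mu_\varepsilon$ from a long time series by the smearing estimator of Duan (1983), and Mattera and Otto (2023) adopt this approach for networks. With fixed $T$ and within-region residuals, smearing is inconsistent (Section 5). The follow-up study by Otto, Doğan and Taşpınar (2023) concerns estimators of the coefficients.

Once the coefficients are removed, our model is one of repeated measurements. Identification in such models goes back to Kotlarski (1967). Estimation of the latent distributions is studied by Horowitz and Markatou (1996), Li and Vuong (1998), Delaigle, Hall and Meister (2008), and Capitao-Miniconi, Gassiat and Lehéricy (2024). Arellano and Bonhomme (2012) and Argañaraz and Escanciano (2025) estimate polynomial moments. Hall and Lahiri (2008) find a root-$n$ threshold for fractional moments in deconvolution, governed by the smoothness of the error law. Our target is an exponential moment of an unknown error law, and the threshold is in the number of measurements. The mechanism resembles the small-denominator problem of Graham and Powell (2012). We know of no earlier minimax rates for this target with fixed $T$.

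We borrow several tools. Writing Kotlarski's identity as a linear restriction is an idea of Kato, Sasaki and Ura (2018). Our extrapolation step is a form of the three-lines theorem. The lower bounds apply Le Cam's method with mixtures (Tsybakov, 2009, Chapter 2) to the contaminated normal laws of Tukey (1960).

Section 2 describes the model, Section 3 gives the lower bounds, and Section 4 develops the estimators. Section 5 applies the results to the average log-volatility and the kurtosis, and Section 6 concludes. The proofs are in the Appendix.

## 2 Model Specification

For regions $i=1,\dots,n$ and periods $t=1,\dots,T$, the ODT model is
$$
y_{it}=h_{it}^{1/2}\varepsilon_{it},\qquad 
\mathbf h_t^*=\sum_{l=1}^p\rho_{l0}\mathbf M_l\mathbf Y_t^*+\gamma_0\mathbf Y_{t-1}^*+\sum_{l=1}^p\delta_{l0}\mathbf M_l\mathbf Y_{t-1}^*+\mathbf X_t\boldsymbol\beta_0+\boldsymbol\mu_0+\alpha_{t0}\mathbf 1_n .
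$$
The vectors $\mathbf Y_t^*$ and $\mathbf h_t^*$ have entries $\log y_{it}^2$ and $\log h_{it}$. The weights $\mathbf M_l$ and regressors $\mathbf X_t$ are non-stochastic, $\mathbf S=\mathbf I_n-\sum_l\rho_{l0}\mathbf M_l$ is invertible, and $\mathbf Y_0^*$ is observed. Throughout, $T\ge3$ is fixed, $m=T-1$ and $n\to\infty$.

Collect the coefficients in $\boldsymbol\theta_0$ and the variables they multiply in $\mathbf R_t$. With $u_{it}=\log\varepsilon_{it}^2-\mu_\varepsilon$, we have
$$
\mathbf Y_t^*=\mathbf R_t\boldsymbol\theta_0+\boldsymbol\mu_0+(\alpha_{t0}+\mu_\varepsilon)\mathbf 1_n+\mathbf U_t \tag{2.1}
$$
and
$$
\frac1n\sum_i\log h_{it}=\frac1n\sum_i\log y_{it}^2-\mu_\varepsilon-\frac1n\sum_iu_{it}. \tag{2.2}
$$
The last average is $O_p(n^{-1/2})$. To this accuracy, estimating the average log-volatility and estimating $\mu_\varepsilon$ are the same problem.

Let $\varphi(s)=\mathbb E e^{su_{it}}$, and let $\kappa=\log\varphi$ on the real axis. Since $\mathbb E\varepsilon^2=1$,
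$$
\mu_\varepsilon=-\kappa(1),\qquad \log\mathbb E\varepsilon^4=\kappa(2)-2\kappa(1). \tag{2.3}
$$
We therefore study $\kappa(\lambda)$ for a general $\lambda>0$. Let $Z\sim N(0,1)$, and fix known constants $q>\max\{1,\lambda\}$ and $B>\mathbb E|Z|^{2q}$. Note that $B>1$.

**Assumption 1.** The $\varepsilon_{it}$ are i.i.d. with mean zero and variance one. They have a density bounded by $B$, and $\mathbb E|\varepsilon_{it}|^{2q}\le B$.

Write $\tilde\mu_i=\mu_{i0}-n^{-1}\sum_j\mu_{j0}$. For $b\ge1$ and $g\ge0$, we consider the following sets of regional effects:
$$
\mathcal P_b=\Big\{\boldsymbol\mu_0:\frac1n\sum_i|\mu_{i0}|^b\le B\Big\},\qquad 
\mathcal E_g=\Big\{\boldsymbol\mu_0:\frac1n\sum_ie^{g\tilde\mu_i/2}\le B\Big\}.
$$
Assumption 4(ii) of ODT corresponds to $\mathcal P_b$ with some $b>2$. The set $\mathcal E_g$ bounds the $g$th moment of the regional scales $e^{\tilde\mu_i/2}$, and $\mathcal E_0=\mathbb R^n$ leaves the effects unrestricted. Our rates are expressed through
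$$
s_*=\min\Big\{\lambda,\ \frac q2,\ \frac{T-1+g}{4}\Big\},\qquad a=\frac{q-\lambda}{2(q-s_*)}\le\frac12 . \tag{2.4}
$$

## 3 The Lower Bounds

We call $\epsilon_n$ a *lower bound over* a set $\mathcal M\subset\mathbb R^n$ if, for some $c_0>0$,
$$
\liminf_{n\to\infty}\ \inf_{\hat\kappa}\ \sup\ P\big(|\hat\kappa-\kappa(\lambda)|\ge c_0\epsilon_n\big)\ge\frac13 .
$$
The infimum is over all estimators. The supremum is over $\boldsymbol\mu_0\in\mathcal M$ and the laws in Assumption 1.

**Theorem 1.** *Fix arbitrary weights, regressors, time effects, coefficients with $\mathbf S$ invertible, and a non-stochastic initial vector. All of these may be known.*

1. *For all $b\ge1$ and $g\ge0$, both $(n\log^{b+1}n)^{-a}$ and $n^{-1/2}$ are lower bounds over $\mathcal E_g\cap\mathcal P_b$.*
2. *For $g=0$, $n^{-a}$ is a lower bound over $\mathbb R^n$. If $T-1=4\lambda$, so is $\sqrt{(\log n)/n}$.*

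*Proof.* See Appendix C.

The proof uses only the standard normal law and normal scale mixtures with vanishing contamination. Symmetry of the innovations therefore does not help.

Assumption 5(i) of ODT generates $\mathbf Y_0^*$ from pre-sample shocks and regressors. Appendix C shows that Theorem 1 also holds in that case if the pre-sample is finite, $\boldsymbol\beta_0\ne\mathbf 0$, and the pre-sample regressors are unknown. If they are known, $\mathbf Y_0^*$ is an additional measurement of $\boldsymbol\mu_0$, and our count of periods need not apply.

## 4 The Estimation Approach

Let $\hat{\boldsymbol\theta}$ be a first-stage estimator, and let $\mathbf J_n=\mathbf I_n-n^{-1}\mathbf 1_n\mathbf 1_n'$. Denote the entries of $\mathbf J_n(\mathbf Y_t^*-\mathbf R_t\hat{\boldsymbol\theta})$ by $\hat v_{it}$. They approximate $v_{it}=\tilde\mu_i+u_{it}$. We write $\hat{\mathbf v}_i,\mathbf v_i,\mathbf u_i\in\mathbb R^T$ for the vectors belonging to region $i$.

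**Assumption 2.** $\sum_{t=1}^T\|\mathbf J_n\mathbf R_t(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2=O_p(1)$.

This says that the fitted values have root mean square error $O_p(n^{-1/2})$. It is trivial when $\boldsymbol\theta_0$ is known. It also holds if $\hat{\boldsymbol\theta}-\boldsymbol\theta_0=O_p(n^{-1/2})$ and $\|\mathbf R_t\|^2=O_p(n)$.

The first of these conditions is given by Theorem 1 of ODT under their assumptions. With a non-stochastic initial vector, their 2SLS estimator has the same rate under their Assumption 6, because the instruments remain predetermined. The second condition follows by solving (2.1) recursively if $\mathbf M_l$ and $\mathbf S^{-1}$ have bounded absolute row and column sums, the time effects are bounded, and $\|\mathbf X_t\|^2$, $\|\boldsymbol\mu_0\|^2$ and $\|\mathbf Y_0^*\|^2$ are $O_p(n)$. For unrestricted effects and unknown $\boldsymbol\theta_0$, Assumption 2 is a genuine condition on the design.

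All our $O_p$ statements hold along arbitrary sequences of models satisfying the assumptions. They are therefore uniform over any class on which Assumption 2 holds uniformly.

Set $c=\min\{g/4,q/2\}$ and, for complex $s$, let $z=(c-s)/m$. We use four moment functions:
$$
\begin{aligned}
\psi_1(\mathbf v;s)&=\exp\Big(sv_1+z\sum_{t=2}^Tv_t\Big), &\psi_2(\mathbf v;s)&=\Big(v_1-\frac1m\sum_{t=2}^Tv_t\Big)\psi_1(\mathbf v;s),\\
\psi_3(\mathbf v;s)&=\exp\big(zv_1+(c-z)v_2\big), &\psi_4(\mathbf v;s)&=(v_1-v_3)\,\psi_3(\mathbf v;s).
\end{aligned}
$$
Let $\hat\Psi_j(s)=n^{-1}\sum_i\psi_j(\hat{\mathbf v}_i;s)$ and $\Psi_j(s)=n^{-1}\sum_i\mathbb E\psi_j(\mathbf v_i;s)$. Put
$$
D_0=\Psi_1\Psi_3,\qquad D_1=\Psi_2\Psi_3+\Psi_1\Psi_4,
$$
and define $\hat D_0,\hat D_1$ in the same way from the $\hat\Psi_j$. Appendix B shows that $D_1\varphi-D_0\varphi'=0$.

The moment functions can have infinite variance at $s=\lambda$. We therefore impose this restriction only up to real part $s_n=s_*-1/\log n$. Let $\nu_n$ be the sum of Lebesgue measure on $[0,s_n]$ and the measure $e^{-\omega^2}d\omega$ on the line $s=s_n+\mathrm i\omega$. Write $\|\cdot\|_{\nu}$ for the $L^2(\nu)$ norm.

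Let $\mathcal G$ be the set of mean-zero laws $G$ whose moment generating function satisfies $\varphi_G(q)\le B_1:=B(1+4B)^{4q}$. Choose $\hat G\in\mathcal G$ that minimizes, to within $1/n$, the convex criterion
$$
\mathcal Q(G)=\|\hat D_1\varphi_G-\hat D_0\varphi_G'\|_{\nu_n},
$$
and set $\hat\kappa(\lambda)=\log\varphi_{\hat G}(\lambda)$. A measurable choice exists because $\mathcal Q$ is continuous in $(\varphi_G,\varphi_G')\in L^2(\nu_n)^2$, so the search can be restricted to a countable dense family.

**Theorem 2.** *Under Assumptions 1 and 2, if $\boldsymbol\mu_0\in\mathcal E_g$, then*
$$
\hat\kappa(\lambda)-\kappa(\lambda)=O_p\big(n^{-a}(\log n)^{(T+1)/2}\big).
$$

*Proof.* See Appendix D.

Thus $a$ is the minimax exponent over both $\mathcal E_g$ and $\mathcal E_g\cap\mathcal P_b$. The density need not be smooth, and $\varphi$ may have complex zeros.

We next remove the logarithm in the regular cases. When $T-1+g>4\lambda$, we integrate the restriction directly:
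$$
\tilde\kappa(\lambda)=\log\frac{\hat\Psi_1(\lambda)}{\hat\Psi_1(0)}+\int_0^\lambda\frac{\hat\Psi_4(\sigma)}{\hat\Psi_3(\sigma)}\,d\sigma . \tag{4.1}
$$
For $g=0$ and $\lambda=1$, the first term is a smearing estimator based on leave-one-out residuals. The integral removes its fixed-$T$ bias.

In the critical case $T-1=4\lambda$, we recover a finite variance by averaging over frequencies. Let
$$
\hat\Lambda(\mathbf s)=\frac1n\sum_ie^{\mathbf s'\hat{\mathbf v}_i},\qquad \operatorname{lg}x=\log\max\{|x|,1/4\}.
$$
For $j\in\{1,m\}$ and $\boldsymbol\omega\in[-\omega_0,\omega_0]^j$, put $\varpi=\omega_1+\dots+\omega_j$ and
$$
\mathbf s_j(\boldsymbol\omega)=\big(-\tfrac14+\mathrm i\omega_1,\dots,-\tfrac14+\mathrm i\omega_j,\ \tfrac j4,\ 0,\dots,0\big)'\in\mathbb C^T .
$$
The constant $\omega_0>0$ depends only on $(q,B,T)$ and is chosen in Appendix E. Let $\hat I_j$ be the average over this cube of
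$$
\operatorname{lg}\hat\Lambda(\mathbf s_j(\boldsymbol\omega))-\operatorname{lg}\hat\Lambda(\mathrm i\varpi,0,\dots,0)+\tfrac12\operatorname{lg}\hat\Lambda(\mathrm i\varpi,-\mathrm i\varpi,0,\dots,0). \tag{4.2}
$$
Define $\check\kappa(\lambda)=\hat I_m-m\hat I_1+m\,\tilde\kappa(1/4)$, where $\tilde\kappa$ is computed with $g=0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $q\ge2\lambda$.*

1. *If $\boldsymbol\mu_0\in\mathcal E_g$ and $T-1+g>4\lambda$, then $\tilde\kappa(\lambda)-\kappa(\lambda)=O_p(n^{-1/2})$.*
2. *If $\boldsymbol\mu_0\in\mathcal P_b$ for some $b\ge1$ and $T-1=4\lambda$, then $\check\kappa(\lambda)-\kappa(\lambda)=O_p(n^{-1/2})$.*

*Proof.* See Appendix E.

## 5 Example: Average Log-Volatility and Kurtosis

We call a quantity *root-$n$ estimable over* $\mathcal M$ if some estimator has error $O_p(n^{-1/2})$ uniformly over $\boldsymbol\mu_0\in\mathcal M$ and the laws in Assumption 1.

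**Corollary 1.** *Let the initial vector be non-stochastic, and let Assumption 2 hold uniformly over the class considered.*

1. *If $q\ge2$, then $\mu_\varepsilon$ and $n^{-1}\sum_i\log h_{it}$ are root-$n$ estimable over $\mathcal P_b$ if and only if $T\ge5$, and over $\mathbb R^n$ if and only if $T\ge6$.*
2. *If $q\ge4$, then $\mathbb E\varepsilon^4$ is root-$n$ estimable over $\mathcal P_b$ if and only if $T\ge9$, and over $\mathbb R^n$ if and only if $T\ge10$.*

*Proof.* Take $g=0$ and use (2.2) and (2.3). Theorem 3 gives sufficiency, and Theorem 1 gives necessity in part 1. For part 2, take $\lambda=2$ in Cases 1 and 4 of Appendix C. The two values of $\log\mathbb E\varepsilon^4$ differ by $\log\mathbb Ee^{2\zeta}-2\log\mathbb Ee^{\zeta}$. In both cases this is asymptotically equivalent to the separation $\delta$ used there, so the same lower bounds hold. ∎

**Table 1.** Minimax rates for $\mu_\varepsilon$ under a bounded fourth moment ($q=2$).

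| $T$ | Effects in $\mathcal P_b$ | Unrestricted effects |
|---|---|---|
| 3 | $n^{-1/3}$, up to logarithms | $n^{-1/3}$, up to logarithms |
| 4 | $n^{-2/5}$, up to logarithms | $n^{-2/5}$, up to logarithms |
| 5 | $n^{-1/2}$ | between $n^{-1/2}\log^{1/2}n$ and $n^{-1/2}\log^3n$ |
| $\ge6$ | $n^{-1/2}$ | $n^{-1/2}$ |

For general $q\ge2$, the exponents for $T=3$ and $T=4$ are $(q-1)/(2q-1)$ and $(2q-2)/(4q-3)$. Hence no finite number of polynomial moments of the innovations and the effects restores the parametric rate. An exponential moment of the effects does, as soon as $g>5-T$.

For comparison, apply the usual smearing estimator to the within-region errors $u_{it}-T^{-1}\sum_{t'}u_{it'}$. By the law of large numbers, it converges to $-\kappa(1-1/T)-(T-1)\kappa(-1/T)$. For normal innovations, this limit is about $-1.64$ when $T=3$ and $-1.38$ when $T=6$, whereas $\mu_\varepsilon\approx-1.27$.

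## 6 Conclusion

In short panels, the volatility level can be polynomially harder to estimate than the ARCH coefficients. With a given initial vector and under Assumptions 1 and 2, its minimax exponent is (2.4) with $\lambda=1$. With a bounded fourth moment and ODT's moment condition on the effects, five periods are necessary and sufficient for the parametric rate.

Several questions remain open. Outside Theorem 3, the logarithmic factors in our bounds do not match. We have not treated $T=2$, or initial vectors generated from known pre-sample regressors. Limit distributions, adaptation to $(q,g,B)$ and finite-sample performance are also left for future work.

# Appendix

We write $\ell=\log n$ and $\sigma=\operatorname{Re}s$, and we take $n$ large. Constants $C$ depend only on $(T,\lambda,q,B,b,g)$ and may change from line to line.

## A Some Useful Lemmas

**Lemma 1.** *Under Assumption 1, the following hold for $u=u_{it}$.*

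1. *$u$ has a density $f(u)\le Be^{u/2}$, and $\varphi(q)\le B_1$.*
2. *$1\le\varphi(\tau)\le C/(1+2\tau)$ for $-1/2<\tau\le q$.*
3. *$\mathbb Eu^2e^{\tau u}\le C\eta^{-2}/(1+2\tau)$ for $\eta>0$ and $\eta-1/2\le\tau\le q-\eta$.*

*Proof.* By Jensen's inequality, $\mu_\varepsilon\le0$ and $e^{-\mu_\varepsilon/4}\le\mathbb E|\varepsilon|^{-1/2}\le1+4B$. The density of $\log\varepsilon^2$ at $y$ is at most $Be^{y/2}$, and $\varphi(q)=e^{-q\mu_\varepsilon}\mathbb E|\varepsilon|^{2q}$. This proves part 1.

Jensen's inequality also gives $\varphi(\tau)\ge1$, and $\varphi(\tau)\le B_1$ for $0\le\tau\le q$. For $\tau<0$, part 1 gives $\varphi(\tau)\le1+2B/(1+2\tau)$. Part 3 follows from part 2 and $u^2\le C\eta^{-2}(e^{\eta u/2}+e^{-\eta u/2})$. ∎

The next lemma quantifies how a regional effect hides an outlier.

**Lemma 2.** *Let $\zeta$ equal $x_j>0$ with probability $w_j$, for $j=1,\dots,K$, and equal zero otherwise. Let $\xi$ have a discrete law $\pi$ such that $\pi(y-x_j)\le A_j\pi(y)$ for all $y$, where $A_j\ge1$. Take copies $Z_t$ of $Z$ and $\zeta_t$ of $\zeta$, independent of each other and of $\xi$. Let $P_0$ and $P_1$ be the laws of*
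$$
(\xi+\log Z_t^2)_{t\le T}\qquad\text{and}\qquad(\xi+\zeta_t+\log Z_t^2)_{t\le T}.
$$
*Put $\Gamma_j=A_je^{mx_j/2}$ and $\mathcal V=\sum_{j,k}w_jw_k\min\{\Gamma_j,\Gamma_k\}$. If $nT^2\mathcal V\le\tau\le1$, then*
$$
\operatorname{TV}(P_0^{\otimes n},P_1^{\otimes n})\le\tau+\tfrac12\sqrt{e^\tau-1}.
$$

*Proof.* The density of $\log Z^2$ is $f_0(y)\propto\exp(y/2-e^y/2)$. Hence $f_0(y)\le e^{x/2}f_0(y-x)$ for $x>0$.

Let $P_{tj}$ be $P_0$ with coordinate $t$ shifted by $x_j$, and identify laws with their densities. Applying the last inequality to the other $m$ coordinates gives
$$
P_{tj}(\mathbf v)\le e^{mx_j/2}\sum_y\pi(y)\prod_{t'=1}^Tf_0(v_{t'}-y-x_j)\le\Gamma_jP_0(\mathbf v).
$$
Consequently, $\int P_{tj}P_{t'k}/P_0\le\min\{\Gamma_j,\Gamma_k\}$.

Let $w=\sum_jw_j$, so that $T^2w^2\le T^2\mathcal V\le1$. The probability law
$$
\tilde P=(1-Tw)P_0+\sum_{t,j}w_jP_{tj}
$$
satisfies $\chi^2(\tilde P,P_0)\le T^2\mathcal V$. Thus $\chi^2(\tilde P^{\otimes n},P_0^{\otimes n})\le e^\tau-1$, and $\operatorname{TV}(\tilde P^{\otimes n},P_0^{\otimes n})\le\frac12\sqrt{e^\tau-1}$.

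Both $P_1$ and $\tilde P$ dominate $(1-Tw)P_0+(1-w)^m\sum_{t,j}w_jP_{tj}$, which has mass at least $1-T^2w^2$. Hence $\operatorname{TV}(P_1^{\otimes n},\tilde P^{\otimes n})\le nT^2w^2\le\tau$. ∎

We record three facts before the last lemma. First, $s_*\le c+m/4$, and $c-z=(1-1/m)c+s/m$ is a convex combination of $c$ and $s$. Therefore
$$
-\tfrac14\le\operatorname{Re}z\le\tfrac q4,\qquad 0\le\operatorname{Re}(c-z)\le\tfrac q2\qquad\text{for }0\le\sigma\le s_*. \tag{A.1}
$$

Second, $\psi_j(\mathbf v_i;s)=e^{c\tilde\mu_i}\psi_j(\mathbf u_i;s)$. On $\mathcal E_g$ we have $n^{-1}\sum_ie^{2c\tilde\mu_i}\le B$, because $2c\le g/2$.

Third, let $\boldsymbol\Delta_i=\hat{\mathbf v}_i-\mathbf v_i$. By (2.1), its $t$th entry is $-n^{-1}\sum_ku_{kt}-[\mathbf J_n\mathbf R_t(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)]_i$. Assumptions 1 and 2 thus give
$$
\Delta_*^2:=\sum_i\|\boldsymbol\Delta_i\|^2=O_p(1). \tag{A.2}
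$$

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\boldsymbol\mu_0\in\mathcal E_g$.*

1. *On the strip $0\le\sigma\le s_*$, we have $\sup|\Psi_j|=O(1)$ and $\sup|\hat\Psi_j|=O_p(1)$ for all $j$.*
2. *Let $\mathcal J$ be $\{1,3,4\}$ or $\{1,2,3,4\}$. Let $\nu$ be a measure on this strip with $\int(1+|s|)^2d\nu\le C$. If $\sum_{j\in\mathcal J}\mathbb E|\psi_j(\mathbf u_i;s)|^2\le V_n$ on the support of $\nu$, then $\|\hat\Psi_j-\Psi_j\|_\nu=O_p(\sqrt{V_n/n})$ for $j\in\mathcal J$.*

*Proof.* We have $\psi_1(\mathbf v+\boldsymbol\Delta)=\psi_1(\mathbf v)\psi_1(\boldsymbol\Delta)$ and $\psi_2(\mathbf v+\boldsymbol\Delta)=\psi_2(\mathbf v)\psi_1(\boldsymbol\Delta)+\psi_1(\mathbf v)\psi_2(\boldsymbol\Delta)$. The same identities hold for $(\psi_3,\psi_4)$. With $\bar\psi=\sum_{j\in\mathcal J}|\psi_j|$, it follows that
$$
|\psi_j(\hat{\mathbf v}_i;s)-\psi_j(\mathbf v_i;s)|\le C(1+|s|)e^{C\Delta_*}\|\boldsymbol\Delta_i\|\,\bar\psi(\mathbf v_i;s),\qquad j\in\mathcal J. \tag{A.3}
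$$

Each $|\psi_j(\mathbf v;s)|$ depends on $s$ only through $\sigma$ and is monotone in $\sigma$. For part 1, it therefore suffices to bound the averages of these absolute values at $s=0$ and $s=s_*$. At these points $\mathbb E|\psi_j(\mathbf u_i;s)|\le C$, by (A.1) and Lemma 1. Now apply (A.2), (A.3) and Markov's inequality.

For part 2, (A.3) and the Cauchy–Schwarz inequality give
$$
|\hat\Psi_j(s)-\Psi_j(s)|\le\Big|\frac1n\sum_i\psi_j(\mathbf v_i;s)-\Psi_j(s)\Big|+\frac{C(1+|s|)e^{C\Delta_*}\Delta_*}{\sqrt n}\Big(\frac1n\sum_i\bar\psi(\mathbf v_i;s)^2\Big)^{1/2}.
$$
The $\mathbf v_i$ are independent, so the first term has second moment at most $BV_n/n$. The average in the second term has mean at most $CV_n$. Square, integrate with respect to $\nu$, and use (A.2). ∎

## B Details on Identification

Let $L=n^{-1}\sum_ie^{c\tilde\mu_i}$. By Jensen's inequality, $1\le L\le B$ on $\mathcal E_g$. For $0\le\sigma\le s_*$, independence over time and $\mathbb Eu_{i3}=0$ give
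$$
\Psi_1=L\varphi(s)\varphi(z)^m,\quad \Psi_2=\Psi_1',\quad \Psi_3=L\varphi(z)\varphi(c-z),\quad \Psi_4=L\varphi'(z)\varphi(c-z).
$$
Since $dz/ds=-1/m$,
$$
\Psi_2=L\varphi'(s)\varphi(z)^m-L\varphi(s)\varphi'(z)\varphi(z)^{m-1}.
$$
The terms containing $\varphi'(z)$ cancel in $D_1$, and we obtain
$$
D_0=H\varphi,\qquad D_1=H\varphi',\qquad H(s)=L^2\varphi(z)^{m+1}\varphi(c-z). \tag{B.1}
$$
For real $s$, each of $H$, $\Psi_1$ and $\Psi_3$ is at least one, and
$$
\kappa'=\frac{\Psi_1'}{\Psi_1}+\frac{\Psi_4}{\Psi_3}. \tag{B.2}
$$

## C Proof of Theorem 1

Draw $\xi_1,\dots,\xi_n$ independently from a law $\pi$. Let $\zeta$ be as in Lemma 2, and put $d=\log\mathbb Ee^\zeta\ge0$. We compare
$$
H_0:\ \varepsilon\sim Z,\quad\mu_{i0}=\xi_i,\qquad\qquad H_1:\ \varepsilon\sim e^{(\zeta-d)/2}Z,\quad\mu_{i0}=\xi_i+d .
$$
By (2.1), the data are a fixed function of the variables $\mu_{i0}+\log\varepsilon_{it}^2$ and the signs of the $\varepsilon_{it}$. Under both hypotheses, the signs are fair coins independent of everything else. The total variation distance between the two laws of the data is therefore at most $\operatorname{TV}(P_0^{\otimes n},P_1^{\otimes n})$.

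Each construction below has a small constant $\eta>0$ and satisfies $\mathbb Ee^{q\zeta}\le1+\eta+o(1)$ and $d\to0$. Under $H_1$, the innovations have mean zero and variance one. Their density is at most $e^{d/2}/2$, and $\mathbb E|\varepsilon|^{2q}\le\mathbb E|Z|^{2q}\,\mathbb Ee^{q\zeta}$. Thus Assumption 1 holds for small $\eta$ and large $n$.

The two values of $\kappa(\lambda)$ differ by
$$
\delta=\log\mathbb Ee^{\lambda\zeta}-\lambda\mathbb E\zeta .
$$
Under at least one hypothesis, any estimator errs by $\delta/2$ or more with probability at least $(1-\operatorname{TV})/2$. Hence $\delta$ is a lower bound over $\mathcal M$ if $\operatorname{TV}\le1/5$ and $P(\boldsymbol\mu_0\in\mathcal M)\to1$ under both hypotheses. By Lemma 2, the first condition holds for small $\eta$ whenever $n\mathcal V\le C\eta^2$.

Let $\pi_{x,r}$ put mass $(1-r)r^j$ on $jx$, for $j=0,1,\dots$. Then $\pi_{x,r}(y-jx)\le r^{-j}\pi_{x,r}(y)$ for all $y$. In Cases 1–3, $\zeta$ has a single nonzero value $x$, which it takes with probability $w$.

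*Case 1: $s_*=(m+g)/4<\min\{\lambda,q/2\}$.* Take $\pi=\pi_{x,r}$, with
$$
e^{2(q-s_*)x}=n\ell^{b+1},\qquad w=\eta e^{-qx},\qquad r=x^{-b-1}e^{-gx/2}.
$$
Then $\Gamma_1=x^{b+1}e^{2s_*x}$, so $n\mathcal V=\eta^2(x/\ell)^{b+1}\le C\eta^2$. Moreover,
$$
\mathbb E\xi^b\le Cx^br\to0,\qquad \mathbb Ee^{g\xi/2}=\frac{1-r}{1-x^{-b-1}}\to1 .
$$
Since $\xi_i\ge0$, we have $\tilde\mu_i\le\xi_i$. Markov's inequality, applied to the averages of $\xi_i^b$ and of $e^{g\xi_i/2}-1$, shows that $P(\boldsymbol\mu_0\in\mathcal E_g\cap\mathcal P_b)\to1$. Finally,
$$
\delta\sim we^{\lambda x}=\eta\,(n\ell^{b+1})^{-a}.
$$
For unrestricted effects and $g=0$, take instead $r=1/2$ and $e^{2(q-s_*)x}=n$. Then $n\mathcal V=2\eta^2$ and $\delta\sim\eta n^{-a}$.

*Case 2: $s_*=q/2$.* Take $\xi=0$, $e^{qx}=n$ and $w=\eta/n$. The probability that any $\zeta_{it}$ is nonzero is at most $T\eta$, so $\operatorname{TV}\le T\eta$. Also $\delta\sim\eta n^{\lambda/q-1}=\eta n^{-a}$.

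*Case 3: the bound $n^{-1/2}$.* This construction is always available, and it covers $s_*=\lambda$. Take $x=1$, $w=\eta n^{-1/2}$ and $\pi=\pi_{1,r}$. Fix $r$ so small that $\mathbb E\xi^b<B$ and $\mathbb Ee^{g\xi/2}<B$. By the law of large numbers, $P(\boldsymbol\mu_0\in\mathcal E_g\cap\mathcal P_b)\to1$. We have $n\mathcal V\le C\eta^2$ and $\delta\sim(e^\lambda-1-\lambda)\eta n^{-1/2}$.

*Case 4: $m=4\lambda$ and unrestricted effects.* We spread the contamination over $K=\lfloor\ell/(2q)\rfloor$ scales:
$$
x_j=j,\qquad w_j=\eta(nK)^{-1/2}e^{-\lambda j},\qquad \pi=\pi_{1,\exp(-1/K)} .
$$
Then $\sum_jw_je^{qj}\le Cn^{-\lambda/(2q)}\to0$. We may take $A_j=e$, so that $\Gamma_j=e^{1+2\lambda j}$ and
$$
n\mathcal V=\frac{e\eta^2}{K}\sum_{j,k=1}^Ke^{-\lambda|j-k|}\le C\eta^2 .
$$
Since $\sum_jw_je^{\lambda j}=\eta\sqrt{K/n}$ and $\sum_jjw_j=O((nK)^{-1/2})$, we get $\delta\sim\eta\sqrt{K/n}$. This completes the proof. ∎

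*Generated initial vectors.* Suppose that $\mathbf Y_0^*$ is a known affine function of finitely many pre-sample vectors with entries $\mathbf x_{i,-h}'\boldsymbol\beta_0+\mu_{i0}+\log\varepsilon_{i,-h}^2$, as in Assumption 5(i) of ODT. Let $\boldsymbol\beta_0\ne\mathbf 0$, and include the unknown $\mathbf x_{i,-h}$ in the supremum.

Under each hypothesis, set $\mathbf x_{i,-h}'\boldsymbol\beta_0=\xi'_{ih}-\mu_{i0}$, where the $\xi'_{ih}$ are independent draws from the law of $\log\varepsilon^2$ under the *other* hypothesis. Convolution is commutative, so $\mathbf Y_0^*$ has the same law under $H_0$ and $H_1$. It is also independent of the effects and the in-sample innovations. The bound on the total variation distance is therefore unchanged. In part 1 of the theorem, the empirical $b$th moments of these regressors stay bounded with probability tending to one.

## D Proof of Theorem 2

*Step 1: the restriction holds approximately.* For $0\le\sigma\le s_n$, we have $2\sigma\le q-2/\ell$ and $2\operatorname{Re}z\ge-1/2+2/(m\ell)$. By (A.1) and Lemma 1 with $\eta=2/(m\ell)$,
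$$
\sum_{j=1}^4\mathbb E|\psi_j(\mathbf u_i;s)|^2\le C\ell^{m+2}.
$$
Here each of the at most $m$ factors with exponent $2\operatorname{Re}z$ contributes $C\ell$, and the squared contrast contributes $C\ell^2$. Put $\epsilon_n=n^{-1/2}\ell^{(T+1)/2}$. The two parts of Lemma 3 give
$$
\|\hat D_0-D_0\|_{\nu_n}+\|\hat D_1-D_1\|_{\nu_n}=O_p(\epsilon_n). \tag{D.1}
$$

Every $G\in\mathcal G$ has $\int u^-dG=\int u^+dG$. Hence, for $0\le\sigma<q$,
$$
1\le\varphi_G(\sigma),\qquad|\varphi_G(s)|\le B_1,\qquad|\varphi_G'(s)|\le2\int u^+e^{\sigma u}\,dG\le\frac{2B_1}{q-\sigma}. \tag{D.2}
$$
The true law of $u$ belongs to $\mathcal G$ by Lemma 1. By (B.1), (D.1) and (D.2), its criterion value is $O_p(\epsilon_n)$. Therefore $\mathcal Q(\hat G)=O_p(\epsilon_n)$.

Let $W=\varphi'\varphi_{\hat G}-\varphi\varphi_{\hat G}'$. Then $HW=D_1\varphi_{\hat G}-D_0\varphi_{\hat G}'$, and a second use of (D.1) gives
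$$
\|HW\|_{\nu_n}=O_p(\epsilon_n). \tag{D.3}
$$
On the real axis, $(\log\varphi-\log\varphi_{\hat G})'=W/(\varphi\varphi_{\hat G})$, and the denominator is at least one. Thus
$$
|\hat\kappa(\lambda)-\kappa(\lambda)|\le\int_0^\lambda|W(\sigma)|\,d\sigma . \tag{D.4}
$$
Since $H\ge1$ on $[0,s_n]$, this interval contributes $O_p(\epsilon_n)$.

*Step 2: reflection.* The factor $\varphi(z)$ in $H$ can be singular at $z=-1/2$, so $H$ need not extend far enough to the right. We replace it by
$$
H^\dagger(s)=L^2\varphi(z^\dagger)^{m+1}\varphi(c-z),\qquad z^\dagger=\frac{c-2s_n+s}{m}.
$$
Let $q_n=q-1/\ell$. On the strip $s_n\le\sigma\le q_n$, we have
$$
-\tfrac14\le\operatorname{Re}z^\dagger\le\tfrac{3q}4,\qquad 0\le\operatorname{Re}(c-z)\le q_n .
$$
By Lemma 1, $H^\dagger$ is analytic on this strip and bounded there by $C$. It is at least one at real points. On the line $\sigma=s_n$ we have $z^\dagger=\bar z$, and hence $|H^\dagger|=|H|$.

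It follows that $\Phi=H^\dagger W$ is analytic on the strip, that $|\Phi|\le C\ell$ there by (D.2), and that $|\Phi|=|HW|$ on its left edge.

*Step 3: extrapolation.* For real $\tau\in(s_n,\lambda]$ and $x>0$, Cauchy's formula gives
$$
\Phi(\tau)=\frac1{2\pi\mathrm i}\Big(\int_{\sigma=q_n}-\int_{\sigma=s_n}\Big)\Phi(s)\,\frac{e^{x(\tau-s)+(s-\tau)^2}}{s-\tau}\,ds .
$$
The horizontal parts of the contour vanish because $|e^{(s-\tau)^2}|\le Ce^{-(\operatorname{Im}s)^2}$.

On the right edge, $|s-\tau|\ge(q-\lambda)/2$. On the left edge, use the Cauchy–Schwarz inequality and $\int|s_n+\mathrm i\omega-\tau|^{-2}d\omega=\pi/(\tau-s_n)$. This yields
$$
|W(\tau)|\le|\Phi(\tau)|\le\frac{Ce^{x(\lambda-s_n)}}{\sqrt{\tau-s_n}}\,\|HW\|_{\nu_n}+C\ell\,e^{-x(q_n-\lambda)} .
$$
Choose $x=\ell/(2(q-s_*))$. Then $e^{x(\lambda-s_n)}\le Cn^{1/2-a}$ and $e^{-x(q_n-\lambda)}\le Cn^{-a}$. Integrating over $\tau$ and using (D.3) and (D.4), we obtain
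$$
|\hat\kappa(\lambda)-\kappa(\lambda)|=O_p\big(\epsilon_nn^{1/2-a}+\ell n^{-a}\big)=O_p\big(n^{-a}\ell^{(T+1)/2}\big).\qquad∎
$$

## E Proof of Theorem 3

**Part 1.** Here $s_*=\lambda<c+m/4$. For $s\in[0,\lambda]$, we have $2s\le q$, and $2z$ stays above a constant greater than $-1/2$. By (A.1) and Lemma 1, $\psi_1$, $\psi_3$ and $\psi_4$ have bounded second moments.

Let $\nu$ be Lebesgue measure on $[0,\lambda]$ plus unit masses at the endpoints. Lemma 3 gives $\|\hat\Psi_j-\Psi_j\|_\nu=O_p(n^{-1/2})$ for $j=1,3,4$.

Since $\sum_i\hat v_{it}=0$ for each $t$, Jensen's inequality gives $\hat\Psi_1,\hat\Psi_3\ge1$ on $[0,\lambda]$. Therefore
$$
|\log\hat\Psi_1-\log\Psi_1|\le|\hat\Psi_1-\Psi_1|,\qquad 
\Big|\frac{\hat\Psi_4}{\hat\Psi_3}-\frac{\Psi_4}{\Psi_3}\Big|\le|\hat\Psi_4-\Psi_4|+C|\hat\Psi_3-\Psi_3| .
$$
Comparing (4.1) with the integral of (B.2) over $[0,\lambda]$ proves the claim.

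**Part 2.** *Step 1: the population identity.* Let
$$
\Lambda(\mathbf s)=\frac1n\sum_i\mathbb Ee^{\mathbf s'\mathbf v_i},\qquad \Pi(\varpi)=\frac1n\sum_ie^{\mathrm i\varpi\tilde\mu_i}.
$$
At the three arguments in (4.2), $\Lambda$ equals
$$
\Pi(\varpi)\,\varphi(j/4)\prod_{t\le j}\varphi(-\tfrac14+\mathrm i\omega_t),\qquad\Pi(\varpi)\varphi(\mathrm i\varpi),\qquad|\varphi(\mathrm i\varpi)|^2 .
$$
On $\mathcal P_b$, we have $|\Pi(\varpi)-1|\le2B|\varpi|$. By Lemma 1, $\varphi(j/4)\ge1$, and $|\varphi(\tau+\mathrm i\omega)|\ge1-C|\omega|$ for $\tau\in\{-1/4,0\}$. We can thus choose $\omega_0$, depending only on $(q,B,T)$, so that all three expressions have modulus at least $1/2$ on the cube.

The population version of $\hat I_j$ is then $I_j=\kappa(j/4)+j\bar\kappa$, where $\bar\kappa$ is the average of $\log|\varphi(-1/4+\mathrm i\omega)|$ over $[-\omega_0,\omega_0]$. Hence
$$
\kappa(\lambda)=I_m-mI_1+m\kappa(1/4).
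$$
Part 1 applies to $\tilde\kappa(1/4)$ because $m>1$. It remains to prove that $\hat I_j-I_j=O_p(n^{-1/2})$.

In the last two terms of (4.2), the summands of $\hat\Lambda$ are bounded and Lipschitz in $\mathbf v$. The function $\operatorname{lg}$ is also Lipschitz. By (A.2), these terms contribute $O_p(n^{-1/2})$.

For the first term, we suppress the argument $\mathbf s=\mathbf s_j(\boldsymbol\omega)$ and write $\langle\cdot\rangle$ for the average over the cube. We have
$$
\Big|\operatorname{lg}\hat\Lambda-\operatorname{lg}\Lambda-\operatorname{Re}\frac{\hat\Lambda-\Lambda}{\Lambda}\Big|\le C|\hat\Lambda-\Lambda|^{3/2}. \tag{E.1}
$$
Indeed, the left side is at most $C|\hat\Lambda-\Lambda|^2$ if $|\hat\Lambda-\Lambda|\le1/4$, and at most $C|\hat\Lambda-\Lambda|$ otherwise.

*Step 2: the remainder in (E.1).* Put
$$
\Xi_i=|e^{\mathbf s'\mathbf v_i}|=\exp\Big(\frac j4u_{i,j+1}-\frac14\sum_{t\le j}u_{it}\Big).
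$$
Since $j/2\le2\lambda\le q$, we have $\mathbb E\Xi_i^{3/2}=\varphi(3j/8)\varphi(-3/8)^j\le C$.

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iX_i|^{3/2}\le2\sum_i\mathbb E|X_i|^{3/2}$ for independent, centered, real random variables $X_i$. Applied to real and imaginary parts, it gives
$$
\mathbb E\Big|\frac1n\sum_ie^{\mathbf s'\mathbf v_i}-\Lambda\Big|^{3/2}\le Cn^{-1/2}.
$$
Replacing $\mathbf v_i$ by $\hat{\mathbf v}_i$ changes the sample mean, uniformly on the cube, by at most
$$
\frac{Ce^{C\Delta_*}}n\sum_i\|\boldsymbol\Delta_i\|\Xi_i\le\frac{Ce^{C\Delta_*}\Delta_*}n\Big(\sum_i\Xi_i^{3/2}\Big)^{2/3}=O_p(n^{-1/3}).
$$
Here we used the Cauchy–Schwarz inequality and $\|\cdot\|_2\le\|\cdot\|_{3/2}$ for sequences. It follows that $\langle|\hat\Lambda-\Lambda|^{3/2}\rangle=O_p(n^{-1/2})$.

*Step 3: the linear term in (E.1).* For a multi-index $\mathbf k\in\mathbb N_0^T$, define $\chi_{\mathbf k}(\mathbf v)=\langle\mathbf s^{\mathbf k}e^{\mathbf s'\mathbf v}/\Lambda\rangle$. Then
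$$
\Big\langle\frac{\hat\Lambda-\Lambda}{\Lambda}\Big\rangle=\frac1n\sum_i\big(\chi_{\mathbf 0}(\hat{\mathbf v}_i)-\mathbb E\chi_{\mathbf 0}(\mathbf v_i)\big).
$$
We can write $\chi_{\mathbf k}(\mathbf v_i)=\Xi_iF_{\mathbf k}(v_{i1},\dots,v_{ij})$. Here $F_{\mathbf k}$ is the Fourier transform of a function that is supported on the cube and bounded by $C^{1+|\mathbf k|}$. Lemma 1(1) and Plancherel's theorem give
$$
\mathbb E|\chi_{\mathbf k}(\mathbf v_i)|^2=\varphi(j/2)\int_{\mathbb R^j}|F_{\mathbf k}(\tilde\mu_i\mathbf 1_j+\mathbf u)|^2\prod_{t\le j}e^{-u_t/2}f(u_t)\,d\mathbf u\le B_1B^j\|F_{\mathbf k}\|_2^2\le C^{1+|\mathbf k|}. \tag{E.2}
$$
In particular, $n^{-1}\sum_i(\chi_{\mathbf 0}(\mathbf v_i)-\mathbb E\chi_{\mathbf 0}(\mathbf v_i))=O_p(n^{-1/2})$.

Expanding $e^{\mathbf s'\boldsymbol\Delta}$ gives $\chi_{\mathbf 0}(\mathbf v+\boldsymbol\Delta)=\sum_{\mathbf k}\boldsymbol\Delta^{\mathbf k}\chi_{\mathbf k}(\mathbf v)/\mathbf k!$. For fixed $K$, on the event $\{\Delta_*\le K\}$,
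$$
|\chi_{\mathbf 0}(\hat{\mathbf v}_i)-\chi_{\mathbf 0}(\mathbf v_i)|\le\|\boldsymbol\Delta_i\|\,\bar\chi_i,\qquad 
\bar\chi_i=\sum_{\mathbf k\ne\mathbf 0}\frac{K^{|\mathbf k|-1}}{\mathbf k!}|\chi_{\mathbf k}(\mathbf v_i)| .
$$
By (E.2) and Minkowski's inequality, $\mathbb E\bar\chi_i^2$ is bounded uniformly in $i$ and $n$. On this event, therefore,
$$
\frac1n\sum_i\|\boldsymbol\Delta_i\|\bar\chi_i\le\frac Kn\Big(\sum_i\bar\chi_i^2\Big)^{1/2}=O_p(n^{-1/2}).
$$
By (A.2), the event has probability arbitrarily close to one for large $K$. The linear term is thus $O_p(n^{-1/2})$, which completes the proof. ∎
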